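\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Finite-window codes and sparse noise]{The least density of noise in finite-window codes between mixing finite Markov chains}
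\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60J10, 37A35; Secondary 37B10, 60G10, 94A17.}
\keywords{Markov chains, overlapping windows, block factors, Jordan form, R\'enyi entropy, signed measures.}

\begin{abstract}
Let $X$ and $Y$ be stationary, irreducible, aperiodic Markov chains on finite state spaces, with forbidden transitions allowed. We determine when $Y$ can be produced exactly by sliding a finite window along $X$ and an independent i.i.d.\ noise. This is possible if and only if the nonzero Jordan blocks of $Y$ fit into those of $X$ and every length of a closed path of $X$ also occurs for $Y$. We then determine how sparse the noise can be. Suppose that it is blank except at a fraction $p$ of the sites, where it may take values in any alphabet. The infimum of the feasible $p$ is given by an explicit formula involving the R\'enyi entropy rates and the largest weights of closed paths. In particular, each such chain can be coded into its time reversal with arbitrarily sparse noise. For reversible chains, the Jordan condition compares the spectra of the $k$-block Green--Kubo operators outside $\{0,1,\ldots,k\}$. The proof constructs markers with signed probabilities and then removes the signs.
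\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in\Z}$ be a stationary Markov chain, and let $(U_t)_{t\in\Z}$ be an independent i.i.d.\ sequence. Evaluating one function on overlapping windows gives a new stationary process
\begin{equation}\label{E:code}
Y_t=\phi(X_{t-r},\ldots,X_{t+r};\,U_{t-r},\ldots,U_{t+r}).
\end{equation}
We ask which Markov chains arise in this way, and how much of the noise $U$ is needed. All chains in this paper have finitely many states and are irreducible and aperiodic.

The first question is suggested by the covariance theory of overlapping windows. For an independent sequence, the Green--Kubo operator $B_k$ on $k$-block observables has spectrum $\{0,1,\ldots,k\}$ \cite{AKM}. Alhakim \cite{Alh} showed that, for a reversible chain, the spectrum separates into integers created by the overlap and a marginal layer created by the transition matrix. One may ask whether this separation holds for the processes themselves. If two chains have the same marginal layer, is each a window function of the other and of independent noise?

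The second question comes from coding theory. With windows of unbounded random length, entropy classifies mixing Markov chains \cite{KS}. Codes with a bounded window and no noise are much more rigid; see Tuncel \cite{Tun} and Boyle and Tuncel \cite{BT}. To measure this rigidity, we let $U_t$ be blank with probability $1-p$ and ask how small $p$ can be. The law of the output must be exact, so the long blank stretches, on which the code is deterministic, cannot be neglected.

We answer both questions. Let $P$ and $Q$ be the transition matrices of $X$ and $Y$. A code \eqref{E:code} exists exactly when the nonzero Jordan blocks of $Q$ fit into those of $P$ and every length of a closed path of $P$ occurs for $Q$. In that case the infimum of the feasible densities $p$ is
\[
1-\min\left\{\inf_{q\ge1}\left(\frac{\beta_Q(q)}{\beta_P(q)}\right)^{1/q},\
\inf_{n:\,w_n(P)>0}\left(\frac{w_n(Q)}{w_n(P)}\right)^{1/n}\right\}.
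\]
Here $\beta_P(q)$ is the spectral radius of the entrywise $q$-th power of $P$, and $w_n(P)$ is the largest weight of a closed path of length $n$. To our knowledge, this formula is new even when both chains are independent sequences.

Each of these obstructions has a classical counterpart. The condition on closed paths is the one in Boyle's factor theorem for shifts of finite type \cite{Boy}. Jordan forms obstruct equal-entropy factor maps \cite{Kit}, and $\beta_P$ is Tuncel's beta function \cite{Tun}. R\'enyi entropies govern the approximate simulation of one long independent block by another; see Yu and Tan \cite{YT}.

The closest existence results that we know concern strong shift equivalence. A factorization $P=AB$, $Q=BA$ into stochastic matrices gives a code that may use noise at every site. Boyle, Kim, and Roush \cite{BKR} construct sequences of nonnegative factorizations along paths of positive shift equivalent matrices. They also present the theorem of Kim and Roush on matrices with a single nonzero eigenvalue. That theorem essentially contains the case of our existence criterion in which $X$ is independent, and in that case our contribution is the optimal density. For background on block factors of independent sequences, see \cite{AGK,BGM,HL}.

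The main difficulty is that coding arguments usually cut time into intervals of controlled length, and a finite window applied to i.i.d.\ noise cannot do this \cite{HL}. We show that it can if the noise is allowed slightly negative probabilities. We then show that, once a small proportion of the intervals is erased, the negative probabilities can be removed and the noise can be made sparse. On the erased intervals we run a deterministic code, and on the remaining ones we compensate exactly for its bias.

Section~2 sets up the notation, and Section~3 states the results. The proofs occupy Section~4. Section~5 evaluates the formula in several examples.

\section{Background and notation}

\subsection{Chains and finite-window codes}

The chain $X$ has state space $E$, transition matrix $P$, and invariant law $\nu$. The corresponding objects for $Y$ are $F$, $Q$, and $\pi$. A path $u=(u_0,\ldots,u_g)$ has length $g$ and weight
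\[
P(u)=\prod_{i=1}^gP(u_{i-1},u_i).
\]
It is admissible if $P(u)>0$, and closed if $u_0=u_g$. We write $\Sigma_P$ for the set of admissible two-sided sequences.

A \emph{block map} of radius $r$ is a measurable shift-commuting map between sequence spaces whose output at $t$ depends only on the input on $[t-r,t+r]$. A \emph{local function} is a bounded measurable function of finitely many coordinates. A \emph{noise} is an i.i.d.\ sequence in a standard Borel space, independent of $X$. It is \emph{$p$-sparse} if one symbol, called the blank, has probability at least $1-p$.

\begin{definition}
We write $Y\preceq X$ if there are a noise $U$ and a block map $\phi$ such that $\phi(X,U)$ has the law of $Y$. In that case $p_*(X,Y)$ is the infimum of those $p$ for which $U$ can be chosen $p$-sparse.
\end{definition}

\subsection{Spectral and periodic data}

Let $d_j(\lambda;P)$ be the number of Jordan blocks of $P$ with eigenvalue $\lambda\in\mathbb C$ and size at least $j$. Let $w_n(P)$ be the largest weight of a closed path of length $n$, so that $w_n(P)>0$ exactly when $\operatorname{tr}P^n>0$. For $q>0$, let $\beta_P(q)$ be the spectral radius of the matrix $(P(x,x')^q)$. By Perron--Frobenius theory, $\beta_P$ is real analytic. The R\'enyi entropy rate of order $q>1$ is
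\[
h_q(X)=\frac{\log\beta_P(q)}{1-q}.
\]
We set
\begin{equation}\label{E:alpha}
\alpha(P,Q)=\min\left\{\inf_{q\ge1}\left(\frac{\beta_Q(q)}{\beta_P(q)}\right)^{1/q},\
\inf_{n:\,w_n(P)>0}\left(\frac{w_n(Q)}{w_n(P)}\right)^{1/n}\right\}.
\end{equation}
Taking $q=1$ shows that $\alpha(P,Q)\le1$.

The Green--Kubo operator $B_k^X$ acts on centered functions $f$ of $k$ consecutive states, with the stationary $L^2$ inner product. It is the self-adjoint operator whose quadratic form is the asymptotic variance of the window sums of $f$. Suppose that $X$ is reversible and $k\ge2$. By \cite[Section~3]{Alh}, the eigenvalues of $B_k^X$ outside $\{0,\ldots,k\}$ are, with multiplicity,
\begin{equation}\label{E:theta}
k+\frac{2\lambda}{1-\lambda},\qquad \lambda\in\operatorname{Spec}(P)\setminus\{0,1\}.
\end{equation}

\subsection{Tilings and packings}

Fix an integer $N\ge2$. Subsets of $\Z$ are identified with their indicator sequences. A set is \emph{$N$-separated} if distinct points of it are at distance at least $N$. Its \emph{cells} are the intervals $[t,t']$ between consecutive points with $t'-t<4N$. It is a \emph{tiling} if its cells cover the real line, and it is \emph{regular} if, in addition, all its cells have length less than $2N$.

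A \emph{packing} is any subfamily of the cells of an $N$-separated set. We encode it by recording at $t$ the length of the cell that starts there, or $0$ if there is none. For $b\in\{0,1\}^{\Z}$, the \emph{thinning} $\Th(\cT,b)$ is the packing formed by the cells $[t,t']$ of $\cT$ with $b_t=0$.

\subsection{Signed laws}

A \emph{signed law} is a finite signed measure of total mass one. We write $\|\sigma\|$ for the total mass of $|\sigma|$, and $\delta_v$ for the point mass at $v$. For an i.i.d.\ sequence with a signed law, the expectation of a local function is its integral against a finite product of that law. Only such finite products will occur. Two sequences have the same signed law if all local functions have the same expectations.

\section{Main results}

Throughout, $X$ and $Y$ are stationary, irreducible, aperiodic chains on finite state spaces. The entries of $P$ and $Q$ need not be positive.

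\begin{theorem}[Existence of a finite-window code]\label{T:exist}
We have $Y\preceq X$ if and only if both of the following hold:
\begin{itemize}
\item[(J)] $d_j(\lambda;Q)\le d_j(\lambda;P)$ for every $\lambda\ne0$ and every $j\ge1$;
\item[(C)] for every $n\ge1$, $\operatorname{tr}P^n>0$ implies $\operatorname{tr}Q^n>0$.
\end{itemize}
\end{theorem}

Our principal result gives the cost of such a code.

\begin{theorem}[The least density of noise]\label{T:density}
If \textup{(J)} and \textup{(C)} hold, then
\[
p_*(X,Y)=1-\alpha(P,Q).
\]
\end{theorem}

In particular, we can say exactly when the noise may be made arbitrarily sparse.

\begin{corollary}[Arbitrarily sparse noise]\label{C:zero}
There is a code from $X$ to $Y$ with $p$-sparse noise for every $p>0$ if and only if \textup{(J)} holds and
\[
h_q(Y)\le h_q(X)\quad(q>1),\qquad w_n(P)\le w_n(Q)\quad(n\ge1).
\]
These conditions hold when $Y$ is the time reversal of $X$.
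\end{corollary}

The next corollary answers the question about the marginal layer.

\begin{corollary}[Spectral classification]\label{C:spectral}
The relations $Y\preceq X$ and $X\preceq Y$ hold together if and only if $P$ and $Q$ have the same nonzero Jordan blocks. If both chains are reversible and $k\ge2$, this means that $B_k^X$ and $B_k^Y$ have the same eigenvalues outside $\{0,\ldots,k\}$, with multiplicity.
\end{corollary}

The construction rests on a statement that does not involve Markov chains. Although a tiling cannot be a block image of a noise, a block image can satisfy every linear identity that thinned tilings satisfy.

\begin{theorem}[A substitute for thinned tilings]\label{T:tiling}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$ and $0<\varepsilon\le1/N$, and let $b$ be an i.i.d.\ Bernoulli$(\varepsilon)$ sequence. Put
\[
p=\min\{1,\ C_0N^{-1}\log(1/\varepsilon)\}.
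\]
There is a random packing $\cP$, obtained from a $p$-sparse noise by a block map, such that $\EE f(\cP)=0$ for every local function $f$ satisfying
\begin{equation}\label{E:identity}
\EE f(\Th(\cT,b))=0\qquad\text{for every deterministic tiling }\cT.
\end{equation}
\end{theorem}

\section{Proofs of the main results}

\subsection{The necessary conditions}\label{S:necessity}

Suppose that $Y=\phi(X,U)$, where $\phi$ has radius $r$.

To prove (J), define
\[
A(y,x)=\PP(X_r=x\mid Y_0=y),\qquad B(x,y)=\PP(Y_r=y\mid X_0=x).
\]
For $n\ge1$, the windows of $Y_0$ and $Y_{n+2r}$ are disjoint, so the Markov property gives $Q^{n+2r}=AP^nB$. Fix $n_0\ge|E|+|F|$ and let $W=\sum_{n\ge n_0}P^nB\R^F$. This space is $P$-invariant, and $AP=QA$ on it. Moreover, $A$ maps it onto $Q^{n_0}\R^F$, which carries all the nonzero Jordan blocks of $Q$. For any matrix $T$, the number
\[
d_j(\lambda;T)=\dim\bigl(\ker(T-\lambda)\cap\operatorname{ran}(T-\lambda)^{j-1}\bigr)
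\]
cannot increase on restriction to an invariant subspace. By transposition, it cannot increase on passage to a quotient either. This proves (J).

To prove (C), let $x\in\Sigma_P$ have period $n$. The sequence $Z_j=\phi(x,U)_{jn}$ is a finite-valued block image of the i.i.d.\ sequence of consecutive $n$-blocks of $U$. Every finite-valued block image of an i.i.d.\ sequence satisfies $\PP(Z_0=Z_1)>0$ \cite[Proposition~2]{HL}. Since $X$ agrees with $x$ on $[-r,n+r]$ with positive probability, $\PP(Y_0=Y_n)>0$. Hence $\operatorname{tr}Q^n>0$.

Finally, suppose that the blank has probability $\alpha_0>0$. Let $\psi$ be the block map obtained from $\phi$ by making all the noise blank. For every path $w$ of length $g$,
\begin{equation}\label{E:blank}
\PP(Y_{[0,g]}=w)\ge\alpha_0^{\,g+2r+1}\,\PP(\psi(X)_{[0,g]}=w).
\end{equation}
Raise this to a power $q\ge1$ and sum over $w$. Since $(\sum c_i)^q\ge\sum c_i^q$ for nonnegative $c_i$,
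\[
\sum_w\PP(Y_{[0,g]}=w)^q\ge\alpha_0^{\,q(g+2r+1)}\sum_u\PP(X_{[-r,g+r]}=u)^q.
\]
Comparing growth rates gives $\beta_Q(q)\ge\alpha_0^q\beta_P(q)$. Next let $x$ repeat a closed path of length $n$ and weight $w_n(P)>0$. Then $\psi(x)$ has period $n$. Taking $w=\psi(x)_{[0,g]}$ in \eqref{E:blank} and letting $g\to\infty$ gives $w_n(Q)\ge\alpha_0^nw_n(P)$. Therefore
\begin{equation}\label{E:lower}
p_*(X,Y)\ge1-\alpha(P,Q).
\end{equation}

\subsection{Signed markers}

In this subsection and the next, $C,C_1,C_2,\ldots$ denote absolute constants.

We first write a rank-one projection as a sum of operators that have square zero and bounded kernels. The idea of moving a trace to infinity by telescoping is familiar from commutators of compact operators \cite{And}. Give $\Omega=\{-1,1\}^{\mathbb N}$ the uniform measure.

\begin{lemma}\label{L:kernels}
There are measurable functions $\kappa_1,\ldots,\kappa_{10}$ on $\Omega^2$, each taking finitely many real values, such that $\sum_i\kappa_i=1$ and
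\[
\int\kappa_i(u,v)\kappa_i(v,w)\,dv=0\qquad\text{for all }i,u,w.
\]
\end{lemma}

\begin{proof}
On the diagonal put $\kappa_1=1$ and let the other kernels vanish. This does not affect the integrals. For $u\ne v$ and $j\ge1$, let
\[
A_j=\prod_{l<j}\frac{1+u_lv_l}{2},\qquad G_j=A_ju_jv_j,\qquad G_0=1.
\]
Then $G_j=0$ for large $j$, so $\sum_{j\ge0}(G_j-G_{j+1})=1$. For $f,g:\Omega\to\{-1,1\}$, write
\[
[f,g]_\pm(u,v)=\tfrac12\bigl(f(u)\pm g(u)\bigr)\bigl(f(v)\mp g(v)\bigr).
\]
The sum over the two signs is $f(u)f(v)-g(u)g(v)$. If $x_j$ denotes the $j$-th coordinate function, it follows that
\[
G_0-G_1=\sum_\pm[1,x_1]_\pm,\qquad
G_j-G_{j+1}=\frac{A_j}{2}\sum_{i=0}^1\sum_\pm[x_j,x_j^ix_{j+1}]_\pm\quad(j\ge1).
\]
We take the two kernels $[1,x_1]_\pm$ and the eight kernels
\[
\frac12\sum_{j\ge1,\ j\equiv i'\ (\mathrm{mod}\ 2)}A_j\,[x_j,x_j^ix_{j+1}]_\pm,\qquad i,i'\in\{0,1\}.
\]
The $j$-th term vanishes unless $u$ and $v$ first differ at $j$ or $j+1$. Each series therefore has at most one nonzero term at any point.

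For the first two kernels, the integrand contains the factor $(1-v_1)(1+v_1)=0$. For the others, multiply term $j$ at $(u,v)$ by term $j'$ at $(v,w)$. If $j=j'$, the product contains
\[
(v_j-v_j^iv_{j+1})(v_j+v_j^iv_{j+1})=0.
\]
Otherwise $|j-j'|\ge2$. With $l=\max(j,j')$, the product is then a function of $v_1,\ldots,v_{l-1}$ times $v_l\pm v_l^iv_{l+1}$, and it has integral zero. Dominated convergence allows these integrals to be summed.
\end{proof}

The next lemma replaces an input that rarely matters by one that is rarely present. For $L\ge2$, let $e$ be an i.i.d.\ Bernoulli$(1/L)$ sequence, and put
\[
\cE=\{s:\ e_s=1,\ e_{s+1}=\cdots=e_{s+L-1}=0\}.
\]
This is a hard-core process of Shearer's type \cite{She}. For a finite set $S$, the probability $\PP(S\subset\cE)$ equals $\gamma^{|S|}$ if $S$ is $L$-separated, and $0$ otherwise, where
\[
\gamma=L^{-1}(1-1/L)^{L-1}\ge\frac1{3L}.
\]

\begin{lemma}\label{L:rods}
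Let $U$ be i.i.d.\ with probability law $\mu$, and let $\Theta$ be an independent i.i.d.\ sequence with signed law $\tau$. Fix a symbol $o$ and a measurable function $c$, and put
\[
Z_t=c(U_t,\ldots,U_{t+L-1};\Theta_t),\qquad Z^0_t=c(U_t,\ldots,U_{t+L-1};o).
\]
Let $\tau_u$ be the image of $\tau$ under $c(u;\cdot)$, and set
\[
\omega=\int\|\tau_u-\delta_{c(u;o)}\|\,\mu^{\otimes L}(du).
\]
There is a signed measure $\sigma$ of mass zero, on a space of marks, with
\[
\|\sigma\|\le3L\omega\|\tau\|^{L-1}
\]
and the following property. Let $*$ be an extra symbol, let $V$ be i.i.d.\ with signed law $\delta_*+\sigma$, and take $U,e,V$ independent. Put $\cA=\{s\in\cE:V_s\ne*\}$. Then some block image $Z^1$ of $(U,e,V)$ has the same signed law as $Z$. The value $Z^1_t$ depends only on the restrictions of $U$, $\cA$, and $(V_s)_{s\in\cA}$ to $(t-L,t+L)$, and it equals $Z^0_t$ if $\cA$ misses this interval.
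\end{lemma}

\begin{proof}
A mark is a triple $(u,z,\theta)$, and
\[
\sigma(du,dz,d\theta)=\gamma^{-1}\mu^{\otimes L}(du)\,(\tau_u-\delta_{c(u;o)})(dz)\,\tau^{\otimes(L-1)}(d\theta).
\]
Start from $U$ and the constant sequence $o$. For each $s\in\cA$, use the mark $V_s=(u,z,\theta)$ to overwrite $U_s,\ldots,U_{s+L-1}$ by $u$, and the symbols $o$ at $s+1,\ldots,s+L-1$ by $\theta$. The overwritten intervals are disjoint. Put $Z^1_s=z$. At sites outside $\cA$, compute $Z^1$ by applying $c$ to the modified sequences. The locality assertions are immediate.

Let $f$ be local, and let $I$ be an interval containing all sites within $L$ of the coordinates on which $f$ depends. Expand $(\delta_*+\sigma)^{\otimes I}$ according to the set $S$ of factors equal to $\sigma$. If $S\not\subset\cE$, some mark is unused, and the term vanishes because $\sigma$ has mass zero. Averaging over $e$ gives
\[
\EE f(Z^1)=\sum_{S\subset I,\ S\ L\text{-separated}}\ \iint f(Z)\,d\mu^{\otimes}\,d\tau^S.
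\]
Here $\tau^S$ is the product measure for $\Theta$ with factor $\tau-\delta_o$ at each $s\in S$, factor $\tau$ at the next $L-1$ sites, and factor $\delta_o$ elsewhere.

It remains to check that $\sum_S\tau^S$ restricts to $\tau^{\otimes I}$. Expand $\tau^{\otimes I}$, using $\tau=\delta_o+(\tau-\delta_o)$, according to the set $T$ of factors equal to $\tau-\delta_o$. Select an $L$-separated subset of $T$ greedily from the left. The result is a given $L$-separated set $S$ exactly when
\[
S\subset T\subset\bigcup_{s\in S}[s,s+L).
\]
The sum of the terms with this property is the restriction of $\tau^S$ to $I$.
\end{proof}

\begin{lemma}\label{L:markers}
Fix $N\ge2$. For every sufficiently large $m$ there are a probability law $\mu_0$, a signed law $\tau_0$, a symbol $o_0$ with
\[
\|\tau_0-\delta_{o_0}\|\le CN2^{-m},
\]
and a block map $\cM$ of radius at most $CN^2\log m$, with the following properties. Every output of $\cM$ is an $N$-separated set. If the input is i.i.d.\ with signed law $\mu_0\otimes\tau_0$, then $\EE f(\cM)=0$ for every local $f$ that vanishes on regular sets.
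\end{lemma}

\begin{proof}
We begin with a signed coloring. The vector $(\kappa_1,\ldots,\kappa_{10})$ has finitely many possible values $\vartheta$, each of which is a signed law on ten colors. Let $\Theta_t=(\Theta_t(\vartheta))_\vartheta$ have the product $\tau$ of these laws, and let $U_t$ be uniform on $\Omega$.

If $U_t$ and $U_{t+1}$ first differ at a digit $j\le m$, give $t$ the color $(j,U_t(j))$. Otherwise delete their first $m$ digits, evaluate the ten kernels on the remainders to obtain $\vartheta$, and give $t$ the color $\Theta_t(\vartheta)$. There are $2m+10$ colors. Any word with equal colors at some $t$ and $t+1$ has signed probability zero. For the first $2m$ colors such a word cannot occur. For the last ten, integrate over $\Theta$ and then over $U_{t+1}$, and apply Lemma~\ref{L:kernels}.

Apply Lemma~\ref{L:rods} with $L=2$. Here $\|\tau\|$ is an absolute constant and $\omega\le2^{-m}(1+\|\tau\|)$. Thus the signed coloring is a block image, of bounded radius, of an ordinary noise together with a signed noise whose law is within $C2^{-m}$ of a point mass. For each $d=1,\ldots,N-1$, run an independent copy of this construction along every residue class modulo $d$. The products of these $N-1$ inputs define $\mu_0$ and $\tau_0$.

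We describe $\cM$ first when all these colorings are proper. In coloring $d$, replace the color of $t$ by the position of the first binary digit at which it differs from the color of $t+d$, together with its own digit there. This is the Cole--Vishkin step \cite{CV}. It preserves properness and leaves $O(\log m)$ colors.

Put $S_0=\Z$. To obtain $S_d\subset S_{d-1}$, go through the colors of coloring $d$ in order, admitting a point $t\in S_{d-1}$ of the current color if neither $t-d$ nor $t+d$ has been admitted. No two points of $S_d$ are at distance $d$, and each point of $S_{d-1}$ is within $d$ of $S_d$. Hence $S_{N-1}$ is $N$-separated and has gaps at most $N^2$. Cut each gap of length at most $N^2$, from the left, into pieces of length $N$ and a last piece of length in $[N,2N)$. The result is regular.

For improper colorings, make a fixed choice wherever the Cole--Vishkin step is undefined. Before cutting the gaps, delete every point of $S_{N-1}$ that has another point at distance less than $N$. This defines a block map with $N$-separated output and radius $O(N^2\log m)$.

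If $f$ vanishes on regular sets, then $f(\cM)$ is a function of finitely many finite words in the original colors. It vanishes when all these words are proper, since proper words extend to proper sequences. All other choices of words have signed probability zero.
\end{proof}

\subsection{Proof of Theorem~\ref{T:tiling}}

We first introduce control bits that can imitate a change of markers. For $\xi\in\{0,1\}^{\Z}$, let
\[
\cK(\xi)=\{t:\ \xi_t=1,\ \xi_{t+1}=\cdots=\xi_{t+N-1}=0\}.
\]
An $N$-separated set $\cK$ \emph{suppresses} a point $x$ if $\dist(x,\cK)<N$ or $x$ lies in a cell of $\cK$. For an $N$-separated set $\cM$, let $\cM*\cK$ consist of $\cK$ and the points of $\cM$ that $\cK$ does not suppress. This set is $N$-separated.

If $\cM$ is regular, then $\cM*\cK$ is a tiling. Indeed, if it missed an interval $(t,t+4N)$, a point of $\cM\cap[t+N,t+3N]$ would be unsuppressed. For $\zeta=(\xi,b)$, put
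\[
\Pi(\cM,\zeta)=\Th(\cM*\cK(\xi),b).
\]

\begin{lemma}\label{L:control}
There is a block map $(\cM^0,\cM^1,\zeta)\mapsto\zeta'$ of radius at most $CN$ such that, for all $N$-separated sets $\cM^0$ and $\cM^1$,
\[
\Pi(\cM^0,\zeta')=\Pi(\cM^1,\zeta),
\]
and $\zeta'_t=\zeta_t$ at distance greater than $CN$ from $D=\cM^0\triangle\cM^1$.
\end{lemma}

\begin{proof}
Write $\cK=\cK(\xi)$ and $\cT=\cM^1*\cK$. Obtain $\cK_1$ by adding to $\cK$ the points of $\cT$ within $4N$ of $D$. Obtain $\cK'$ by adding to $\cK_1$ the points of $\cT$ that lie in cells of $\cK_1$. Then $\cK\subset\cK'\subset\cT$, and the cells of $\cK'$ have the same union as those of $\cK_1$. Set $\cT'=\cM^0*\cK'$.

A point of $\cT\setminus\cK'$ belongs to $\cM^1\setminus D\subset\cM^0$ and is not suppressed by $\cK'$. Hence $\cT\subset\cT'$. A point of $\cT'\setminus\cT$ belongs to $\cM^0$ and is not suppressed by $\cK'$, and therefore not by $\cK$. It cannot belong to $\cM^1$, so $\cT'\setminus\cT\subset D$.

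If a cell of $\cT$ meets $D$, both its endpoints belong to $\cK'$, and all its interior points are suppressed. Thus every cell of $\cT$ is a cell of $\cT'$. Every other cell of $\cT'$ has an endpoint in $D$. Put $b'_t=1$ at the left endpoints of these other cells, and $b'_t=b_t$ elsewhere.

Obtain $\xi'$ from $\xi$ by writing the word $10^{N-1}$ at each point of $\cK'\setminus\cK$. Since $\cK'$ is $N$-separated, $\cK'\subset\cK(\xi')$. Any other $1$ of $\xi'$ was followed in $\xi$ by a second $1$ at distance less than $N$. If that second $1$ was erased, a new word begins between the two. Hence $\cK(\xi')=\cK'$, and $\zeta'=(\xi',b')$ has the required properties.
\end{proof}

We now prove the theorem in three steps.

\medskip
\noindent\emph{Step 1: sparse noise and rare signed marks.}
Take $m$ large in Lemma~\ref{L:markers}, and let $L=\lceil CN^2\log m\rceil\ge N$ bound the radius of $\cM$. Let $p_0\in(0,1]$, to be chosen in Step~3. Let $U_t$ be blank with probability $1-p_0$, and otherwise a vector of $L$ independent samples from $\mu_0$, indexed by $0,\ldots,L-1$. Let $\Theta_t=(G'_t,\Theta'_t)$ have signed law $\mu_0\otimes\tau_0$.

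If $j\in[0,L)$ is the least index for which $U_{t+j}$ is not blank, let $G_t$ be component $j$ of $U_{t+j}$. If there is no such index, put $G_t=G'_t$. Different sites use different samples, so $Z_t=(G_t,\Theta'_t)$ is i.i.d.\ with signed law $\mu_0\otimes\tau_0$.

Apply Lemma~\ref{L:rods}, with a symbol $o$ whose second component is $o_0$. We have $\omega\le CN2^{-m}+2(1-p_0)^L$, and $\|\tau_0\|^{L-1}\le2$ for large $m$. Thus
\begin{equation}\label{E:sigma}
\|\sigma\|\le6L\bigl(CN2^{-m}+2(1-p_0)^L\bigr).
\end{equation}
Put $\cM^0=\cM(Z^0)$ and $\cM^1=\cM(Z^1)$. The set $\cM^0$ depends on $U$ alone.

Let $\zeta=(\xi,b)$ consist of two further independent Bernoulli$(\varepsilon)$ sequences, and let $\zeta'$ be given by Lemma~\ref{L:control}. If $f$ satisfies \eqref{E:identity}, the average of $f(\Pi(\cdot,\zeta))$ over $\zeta$ is a local function that vanishes on regular sets. Consequently,
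\begin{equation}\label{E:signed}
\EE f(\Pi(\cM^0,\zeta'))=\EE f(\Pi(\cM^1,\zeta))=0.
\end{equation}
The only signed input here is $V$. There is an integer $C_1$ such that, with $R=C_1L$, the value $\zeta'_t$ depends only on $U$, $\zeta$, $\cA$, and $(V_s)_{s\in\cA}$ on $[t-R,t+R]$, and
\begin{equation}\label{E:far}
\zeta'_t=\zeta_t\qquad\text{if }\dist(t,\cA)>R.
\end{equation}

\medskip
\noindent\emph{Step 2: a product representation.}
Condition on $U$ and $e$. For $s\in\cE$, let $J_s$ be the set of sites within $2R$ of $s$ whose nearest point of $\cE$ is $s$, with ties broken to the left. These sets are disjoint intervals. Let $K_s^0$ be the law of $\zeta$ on $J_s$.

We \emph{reduce} a pattern $(\xi,b)$ on $J_s$ as follows. Cut $J_s$ from the left into pieces of $N$ sites, the last possibly shorter. In each piece keep only the first and last $1$ of $\xi$. Keep a $1$ of $b$ only at these retained sites and at points of $\cM^0$.

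Reducing any collection of the intervals $J_s$ leaves $\cK(\xi)$ unchanged, and it leaves $b$ unchanged on $\cM^0\cup\cK(\xi)$. It therefore preserves $\Pi(\cM^0,\cdot)$. A reduced pattern has at most five $1$'s in each piece. Since $\varepsilon\le1/N\le1/2$, its $K_s^0$-probability is at least
\begin{equation}\label{E:rho}
\varepsilon^{5((4R+1)/N+1)}(1-\varepsilon)^{2(4R+1)}\ge\varepsilon^{C_2L/N}=:\rho.
\end{equation}

Call $s,s'\in\cE$ neighbors, and write $s\sim s'$, if $|s-s'|\le4R$. Each point has at most $n=8C_1+1$ neighbors, including itself. Given $\zeta$ and $V$, define a probability law $K_s$ on patterns on $J_s$. If $V_{s'}=*$ for all $s'\sim s$, put $K_s=K_s^0$. Otherwise let $K_s$ be the point mass at the reduction of $\zeta'|_{J_s}$. The law $K_s$ depends on $V$ only through the neighbors of $s$.

Form $\zeta''$ by sampling independently from $K_s$ on each $J_s$, and by keeping $\zeta$ elsewhere. We claim that, for each fixed $V$,
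\begin{equation}\label{E:product}
\Pi(\cM^0,\zeta'')\quad\text{has the same law as}\quad\Pi(\cM^0,\zeta').
\end{equation}
Indeed, if no neighbor of $s$ carries a mark, then $J_s$ is at distance greater than $2R$ from $\cA$. By \eqref{E:far}, $\zeta'=\zeta$ on $J_s$, and these values do not affect $\zeta'$ at any other site. They may therefore be resampled. On the other intervals we have only performed reductions, and outside all the intervals $\zeta'=\zeta$.

\medskip
\noindent\emph{Step 3: removal of the signs.}
Put $\eta=\rho/(4n)$, so that $(1+1/\eta)^n\le\varepsilon^{-C_3L/N}$. Choose
\[
p_0=\min\{1,\ (C_3+1)N^{-1}\log(1/\varepsilon)\}.
\]
Then $(1-p_0)^L\le\varepsilon^{(C_3+1)L/N}$. For fixed $N$ and $\varepsilon$, the length $L$ is of order $\log m$. Hence \eqref{E:sigma} shows that, for large $m$,
\begin{equation}\label{E:small}
\|\sigma\|(1+1/\eta)^n\le1.
\end{equation}

If $\sigma=0$, put $a_{s',s}=\delta_*$ for all neighbors $s,s'$. Otherwise proceed independently at each $s'\in\cE$. Draw a mark $v$ from $|\sigma|/\|\sigma\|$. Then draw signs $(\chi_s)_{s\sim s'}$ whose density with respect to uniform signs is
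\[
1+\|\sigma\|\sgn(v)\sum_{I\ne\varnothing}\eta^{-|I|}\prod_{s\in I}\chi_s,\qquad\sgn=\frac{d\sigma}{d|\sigma|}.
\]
The sum is over sets of neighbors of $s'$, and the density is nonnegative by \eqref{E:small}. Define the signed laws
\[
a_{s',s}=\delta_*+\eta\chi_s(\delta_v-\delta_*).
\]
Given $v$, every nonempty product of the variables $\eta\chi_s$ has mean $\|\sigma\|\sgn(v)$. Expanding the tensor product and using that $\sigma$ has mass zero, we find
\begin{equation}\label{E:moments}
\EE\bigotimes_{s\sim s'}a_{s',s}
=\delta_*^{\otimes}+\int(\delta_v^{\otimes}-\delta_*^{\otimes})\,\sigma(dv)
=\int\delta_v^{\otimes}\,(\delta_*+\sigma)(dv).
\end{equation}

Let $\widetilde K_s$ be the integral of $K_s$, as a function of $(V_{s'})_{s'\sim s}$, against $\bigotimes_{s'\sim s}a_{s',s}$. It has mass one, and it is a linear combination of $K_s^0$ and point masses at reduced patterns. The coefficient of $K_s^0$ is at least $(1-\eta)^n\ge3/4$. The absolute values of the other coefficients have sum at most
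\[
(1+2\eta)^n-1\le\exp(\rho/2)-1\le\tfrac34\rho.
\]
By \eqref{E:rho}, $\widetilde K_s$ is a probability law.

Form $\widetilde\zeta$ in the same way as $\zeta''$, with $\widetilde K_s$ in place of $K_s$, and set
\[
\cP=\Pi(\cM^0,\widetilde\zeta).
\]
The average of $f(\cP)$ over the final samples is multilinear in finitely many of the laws $\widetilde K_s$. Each $a_{s',s}$ occurs in it at most once, and those that do not occur have mass one. By \eqref{E:moments}, averaging over the marks and signs has the same effect as integrating the corresponding expression in the $K_s$ against the signed law of $V$. Equations \eqref{E:product} and \eqref{E:signed} now give $\EE f(\cP)=0$.

Every operation in this construction commutes with the shift and has bounded range. The inputs are $U$, $\zeta$, $e$, and auxiliary uniform variables that are needed only where $e_s=1$. Their combination is blank with probability at least $1-p_0-2\varepsilon-1/L$. Since $2\varepsilon+1/L\le3/N$, the theorem follows. \qed

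\subsection{A deterministic code with bounded likelihood ratio growth}

Assume (C), and write $\alpha=\alpha(P,Q)$. Let $q_{\min}$ be the least positive entry of $Q$. Both terms in \eqref{E:alpha} are at least $q_{\min}$, so $\alpha>0$. Fix a state $y_\circ\in F$. The next lemma is a Markov version of a known type of simulation estimate for independent blocks; compare \cite{YT}.

\begin{lemma}\label{L:allocation}
Let $\theta>0$. For all large $g$, there is a map $\varphi_g$ from admissible $P$-paths of length $g$ to admissible $Q$-paths of length $g$ from $y_\circ$ to $y_\circ$ such that
\[
\sum_{u:\,\varphi_g(u)=v}P(u)\le\alpha^{-g}e^{\theta g}Q(v)\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Give each target path $v$ the capacity $c(v)=\alpha^{-g}e^{\theta g}Q(v)$. We claim that, for all large $g$ and every weight $z$ of an admissible $P$-path of length $g$,
\begin{equation}\label{E:threshold}
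\sum_{u:\,P(u)\ge z}P(u)\le\sum_{v:\,c(v)\ge z}c(v).
\end{equation}
Granting this, take the paths $u$ in decreasing order of weight. Assign each to a path $v$ with $c(v)\ge P(u)$ whose current load is less than $c(v)$. Such a $v$ exists by \eqref{E:threshold}. The final loads are at most $2c(v)$, which suffices because $\theta$ is arbitrary.

Suppose that \eqref{E:threshold} fails along a sequence $g\to\infty$. Passing to a subsequence, we may assume that $g^{-1}\log z$ converges to a finite number $x$. Put $\Phi_P=\log\beta_P$ and
\[
I_P(x)=\inf_{q\ge1}\{\Phi_P(q)-(q-1)x\},
\]
and define $\Phi_Q$ and $I_Q$ in the same way. For each $q\ge1$, the left side of \eqref{E:threshold} lies between $z$ and $z^{1-q}\sum_uP(u)^q$. Its upper exponential growth rate is therefore at most $I_P(x)$, and $I_P(x)>-\infty$. With $x'=x+\log\alpha$, the definition of $\alpha$ gives
\begin{equation}\label{E:rate}
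I_P(x)\le I_Q(x')-\log\alpha.
\end{equation}

In particular, $I_Q(x')$ is finite. Hence $\Phi_Q(q)-(q-1)(x'-\theta/2)$ tends to infinity with $q$, and it has a minimum at some $q_0\ge1$. There $\Phi_Q'(q_0)\ge x'-\theta/2$, with equality if $q_0>1$. It follows that
\[
\Phi_Q(q_0)-(q_0-1)\Phi_Q'(q_0)\ge I_Q(x').
\]
Since $Q$ is primitive, $g^{-1}\log\sum_vQ(v)^q\to\Phi_Q(q)$ for every $q>0$. Give the paths $v$ probabilities proportional to $Q(v)^{q_0}$. By the exponential Markov inequality and the differentiability of $\Phi_Q$, the variable $g^{-1}\log Q(v)$ then converges in probability to $\Phi_Q'(q_0)$.

There are thus sets of paths on which $g^{-1}\log Q(v)=\Phi_Q'(q_0)+o(1)$ uniformly, and whose total $Q$-weight is at least $\exp\{g(I_Q(x')-o(1))\}$. These paths have capacity at least $\exp\{g(x+\theta/2-o(1))\}\ge z$. The right side of \eqref{E:threshold} therefore has lower growth rate at least $\theta-\log\alpha+I_Q(x')$. By \eqref{E:rate}, this exceeds $I_P(x)$, a contradiction.
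\end{proof}

To pass from single blocks to a block map, we use Krieger's markers and treat periodic stretches as in Boyle \cite{Boy}, keeping track of their weights.

\begin{proposition}\label{P:default}
Assume \textup{(C)} and let $\theta>0$. There are a block map $\psi:\Sigma_P\to\Sigma_Q$ and a constant $A$ such that
\[
\PP(\psi(X)_{[0,g]}=w)\le A\,\alpha^{-g}e^{\theta g}Q(w)
\]
for all $g$ and all paths $w$ of length $g$.
\end{proposition}

\begin{proof}
Choose $n$ so large that $Q^n>0$, that $\log(n+1)\le\theta n/2$, and that Lemma~\ref{L:allocation} holds with $\theta/2$ for all lengths at least $n$. Krieger's marker lemma (\cite{Kri}; see \cite[Lemma~10.1.8]{LM}) gives a block map assigning to $x\in\Sigma_P$ an $n$-separated set of markers with the following property. If $t$ is at distance at least $n$ from all markers, then $x_{[t-n,t+n]}$ has a period less than $n$. Call such a site $t$ deep.

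Two sequences with periods less than $n$ that agree on $2n$ consecutive sites are equal \cite{FW}. On any gap of length at least $2n$, finite or infinite, $x$ therefore agrees with a single periodic sequence $z\in\Sigma_P$ of least period $j<n$. This sequence can be read from the window at any deep site of the gap. For each such periodic orbit, fix a shift-commuting map $z\mapsto\bar z$, where $\bar z$ repeats a closed $Q$-path of length $j$ and weight $w_j(Q)$.

Let $n'\ge2n$. On a gap $[s,s']$ of length at most $n'$, let $\psi(x)$ be $\varphi_{s'-s}(x_{[s,s']})$. On a longer gap, use $\bar z$ at the deep sites, and join it to $y_\circ$ at the bounding markers by fixed admissible paths of length $n$. This defines a block map into $\Sigma_Q$.

Fix an admissible $w$ and the set of markers in $[0,g]$. The markers cut $[0,g]$ into pieces. The probability of these markers and this output is at most the product, over the pieces, of the total $P$-weight of the input paths compatible with the output on that piece.

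Consider a piece of length $h$ with output $v$. If it is a whole gap and $h\le n'$, this total weight is at most
\begin{equation}\label{E:piece}
\alpha^{-h}e^{\theta h/2}Q(v).
\end{equation}
If $h>n'$, there are at most $n|E|^n$ compatible inputs $u$, all periodic. For such an input, of least period $j$, the output follows $\bar z$ except in its first and last $n$ steps. Since $w_j(P)\le\alpha^{-j}w_j(Q)$, comparing complete periods gives
\[
P(u)\le\alpha^{-h}q_{\min}^{-3n}Q(v).
\]
Thus \eqref{E:piece} holds for these pieces too, provided that $n'$ is large. At most two end pieces of length at most $n'$ remain, and each contributes at most a constant times $Q(v)$. Finally, there are at most $(n+1)^{g/n+1}\le(n+1)e^{\theta g/2}$ possible marker sets.
\end{proof}

\subsection{Exact correction of a deterministic code}

Condition (J) allows $Y$ to be sampled at well-separated times. The passage from an algebraic intertwining to a positive one is in the spirit of Markovian similarity \cite{Mic}.

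\begin{lemma}\label{L:gate}
Assume \textup{(J)}. For every sufficiently large $a$ there are strictly positive probability vectors $\mathsf m_t$ on $F$, given by a fixed function of $(X_{t-a},X_{t+a})$, such that
\[
\EE\prod_{i=0}^n\mathsf m_{t_i}(y_i)=\pi(y_0)\prod_{i=1}^nQ^{t_i-t_{i-1}}(y_{i-1},y_i)
\]
whenever $t_i-t_{i-1}\ge2a$ for all $i$.
\end{lemma}

\begin{proof}
For large $n_0$, let $T$ be the projection of $\R^F$ onto $Q^{n_0}\R^F$ along $\ker Q^{n_0}$. By (J), the real Jordan blocks of $Q$ on the range of $T$ can be matched with distinct blocks of $P$ that have the same eigenvalues and at least the same sizes. There is therefore a linear map $\Lambda:\R^F\to\R^E$ with $\Lambda Q=P\Lambda$ and $\ker\Lambda=\ker T$.

The vector $\Lambda\one$ is nonzero and fixed by $P$, so we may normalize it to be $\one$. Then $\nu\Lambda$ is $Q$-invariant and has mass one, and hence $\nu\Lambda=\pi$. Choose a linear map $H$ with $H\Lambda=T$. Let $D_y$ be the coordinate projection of $\R^F$ at $y$, and set
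\[
A_y=\Lambda D_yH+\pi(y)(I-\Lambda H),\qquad M_y=P^aA_yP^a.
\]
We have $\sum_yA_y=I$, $A_y\Lambda=\Lambda D_yT$, and $\nu A_y\one=\pi(y)$. In particular, $M_y\to\pi(y)\one\nu$ as $a\to\infty$. For large $a$, therefore,
\[
M_y>0,\qquad\sum_yM_y=P^{2a},\qquad M_y\Lambda=\Lambda Q^aD_yQ^a.
\]
Put
\[
\mathsf m_t(y)=\frac{M_y(X_{t-a},X_{t+a})}{P^{2a}(X_{t-a},X_{t+a})}.
\]
The expectation in the lemma equals
\[
\nu M_{y_0}P^{t_1-t_0-2a}M_{y_1}\cdots M_{y_n}\one.
\]
Replacing $\one$ by $\Lambda\one$ and moving $\Lambda$ to the left gives the result.
\end{proof}

\begin{proposition}\label{P:correct}
Assume \textup{(J)}. Suppose that, for some $\theta>0$ and some constant $A$, a block map $\psi:\Sigma_P\to\Sigma_Q$ satisfies
\[
\PP(\psi(X)_{[0,g]}=w)\le Ae^{\theta g}Q(w)\qquad\text{for all }g,w.
\]
Then there is a code from $X$ to $Y$ with $\min\{1,5C_0\theta\}$-sparse noise.
\end{proposition}

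\begin{proof}
Take $a$ in Lemma~\ref{L:gate} at least as large as the radius of $\psi$. Choose $\ell$ with $Q^\ell>0$, and fix an admissible connecting path of length $\ell$ between each pair of states of $F$. Let $N>2a+\ell$ be large, and put $\varepsilon=e^{-5\theta N}\le1/N$.

Consider an interval $[t,t']$ of length $g\in[N,4N)$ and a state $y'$. If $y'=\psi(X)_{t'}$, the \emph{default path} to $y'$ is $\psi(X)_{[t,t']}$. Otherwise it follows $\psi(X)$ until time $t'-\ell$ and then takes the connecting path to $y'$. Let $\Delta(\cdot\mid y')$ be its conditional law given $X$ on
\[
[t-a,t+a]\cup[t'-a,t'+a].
\]
On paths $w$ ending at $y'$, define also the probability law
\[
\Gamma(w\mid y')=\mathsf m_t(w_t)\,\frac{Q(w)}{Q^g(w_t,y')}.
\]

For large $N$, the conditioning events have probabilities bounded below independently of $N$. The hypothesis, applied on $[t,t'-\ell]$, gives
\[
\Delta(w\mid y')\le A'e^{4\theta N}Q(w)\le A''e^{4\theta N}\Gamma(w\mid y'),
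\]
with $A'$ and $A''$ independent of $N$. Hence, for large $N$,
\[
\Gamma'=\frac{\Gamma-\varepsilon\Delta}{1-\varepsilon}
\]
is a probability law. The law of its initial state is
\[
\mathsf m'_t=\frac{\mathsf m_t-\varepsilon\delta_{\psi(X)_t}}{1-\varepsilon},
\]
which depends on neither $t'$ nor $y'$.

Given $X$ and a packing, construct a sequence $\widehat Y$ by the following rules, making all draws independently.
\begin{enumerate}
\item At the left endpoint $t$ of each cell, draw $\widehat Y_t$ from $\mathsf m'_t$. At a right endpoint that is not also a left endpoint, copy $\psi(X)$.
\item Fill each cell $[t,t']$ according to $\Gamma'(\cdot\mid\widehat Y_{t'})$, conditioned on the initial state $\widehat Y_t$.
\item Outside the cells, copy $\psi(X)$, with one exception. If $t$ is a left endpoint but not a right endpoint, and $\widehat Y_t\ne\psi(X)_t$, use the connecting path on $[t-\ell,t]$.
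\end{enumerate}
These rules have bounded range.

Suppose first that the packing is $\Th(\cT,b)$ for a deterministic tiling $\cT$, with $b$ independent of $X$. Condition on $X$ at all sites within $a$ of $\cT$. The remaining stretches of $X$ are then independent. On an erased cell $[t,t']$, the output is the default path to $\widehat Y_{t'}$, and it uses only the stretch inside that cell.

Let $t_0<\cdots<t_n$ be consecutive points of $\cT$. Consider a path with values $y_i$ at $t_i$ and restrictions $w^i$ to $[t_{i-1},t_i]$. Summing over $b_{t_0},\ldots,b_{t_n}$, we find that its conditional probability is
\[
\mathsf m_{t_n}(y_n)\prod_{i=1}^n\bigl(\varepsilon\Delta+(1-\varepsilon)\Gamma'\bigr)(w^i\mid y_i)
=\prod_{i=0}^n\mathsf m_{t_i}(y_i)\prod_{i=1}^n\frac{Q(w^i)}{Q^{t_i-t_{i-1}}(y_{i-1},y_i)}.
\]
By Lemma~\ref{L:gate}, the expectation of this expression is $\pi(y_0)\prod_iQ(w^i)$. Thus $\widehat Y$ has the law of $Y$.

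Now fix a cylinder event. For a deterministic packing, let $f$ be the probability of this event for $\widehat Y$ minus its probability for $Y$. Then $f$ is a local function of the packing, and we have just verified \eqref{E:identity}. Taking the packing $\cP$ of Theorem~\ref{T:tiling}, independent of $X$, again gives the law of $Y$.

It remains to supply the draws in rules (1) and (2) without increasing the density of the noise. Attach an independent sequence of uniform variables to each nonblank symbol. If the windows determining coordinates $t$ and $t+1$ of $\cP$ are entirely blank, these coordinates are equal, and so no cell starts at $t$. Every cell therefore starts within a bounded distance of a nonblank site. Let it use variables attached to the nearest such site, with ties broken to the left, and indexed by its displacement from that site. Different cells use different variables. Since $C_0N^{-1}\log(1/\varepsilon)=5C_0\theta$, the proof is complete.
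\end{proof}

\subsection{Proofs of Theorems~\ref{T:exist} and~\ref{T:density}}

In view of Section~\ref{S:necessity}, it suffices to assume (J) and (C) and to construct codes whose blank probability is arbitrarily close to $\alpha=\alpha(P,Q)>0$. Fix $\theta>0$ with $5C_0\theta<1$.

Let $U'$ be a noise whose law $\mu$ has one atom of mass $\alpha$ and $M$ atoms of mass $(1-\alpha)/M\le\alpha$. If $\alpha=1$, take $U'$ constant. The chain $X'=(X,U')$ is irreducible and aperiodic. Its matrix $P'$ is the tensor product of $P$ with a rank-one projection, so it has the same nonzero Jordan blocks as $P$. Moreover,
\[
w_n(P')=\alpha^nw_n(P)\le w_n(Q),\qquad\beta_{P'}(q)^{1/q}=\beta_P(q)^{1/q}\|\mu\|_{\ell^q}.
\]

Choose $q_1>1$ such that $(\beta_Q(q)/\beta_P(q))^{1/q}\ge e^{-\theta/2}$ on $[1,q_1]$. On this interval we use the bound $\|\mu\|_{\ell^q}\le1$. For $q\ge q_1$ and large $M$, we use
\[
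\|\mu\|_{\ell^q}\le\alpha+M^{-1+1/q_1}\le\alpha e^{\theta/2}.
\]
Together these give $\alpha(P',Q)\ge e^{-\theta/2}$.

Proposition~\ref{P:default}, applied to $X'$ with $\theta/2$, now provides the hypothesis of Proposition~\ref{P:correct}. We obtain a code from $X'$ to $Y$ with a $5C_0\theta$-sparse noise $U''$. It is also a code from $X$ to $Y$ with noise $(U',U'')$, and this noise has an atom of mass at least $\alpha(1-5C_0\theta)$. Letting $\theta\to0$ and using \eqref{E:lower} proves both theorems. \qed

\subsection{Proofs of the corollaries}

The inequalities in Corollary~\ref{C:zero} say exactly that $\alpha(P,Q)=1$, and they imply (C). The time reversal of $X$ has matrix
\[
P^*(x,x')=\frac{\nu(x')P(x',x)}{\nu(x)}.
\]
Each entrywise power of $P^*$ is similar to the transpose of the same entrywise power of $P$. Also, the $P^*$-weight of a closed path is the $P$-weight of its reversal. Hence $P$ and $P^*$ have the same Jordan blocks, the same beta function, and the same numbers $w_n$.

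For Corollary~\ref{C:spectral}, condition (J) holds in both directions exactly when the nonzero Jordan blocks agree. In that case $\operatorname{tr}P^n=\operatorname{tr}Q^n$ for all $n\ge1$, so (C) also holds in both directions. Reversible matrices are diagonalizable, and the function of $\lambda$ in \eqref{E:theta} is injective. This gives the last assertion. \qed

\section{Applications}

The following examples show that both conditions of Theorem~\ref{T:exist}, and both terms of \eqref{E:alpha}, are needed.

\subsection{Independent sequences}

Let $X$ and $Y$ be i.i.d.\ with laws $\nu$ and $\pi$. Conditions (J) and (C) hold automatically. The periodic term in \eqref{E:alpha} is $\max\pi/\max\nu$, which is the limit of $\|\pi\|_{\ell^q}/\|\nu\|_{\ell^q}$ as $q\to\infty$. Therefore
\[
p_*(X,Y)=1-\inf_{q\ge1}\frac{\|\pi\|_{\ell^q}}{\|\nu\|_{\ell^q}}.
\]
For $\nu=(0.5,0.5)$ and $\pi=(0.6,0.1,0.1,0.1,0.1)$, the ratio equals $1$ at $q=1$, is less than $1$ at $q=2$, and tends to $1.2$. The least density is then determined by a R\'enyi entropy of finite order greater than one.

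\subsection{Two-state chains}

Let $X$ be the symmetric two-state chain with nontrivial eigenvalue $\lambda\in(-1,1)$. The symmetric two-state chains obtainable from it are exactly those with eigenvalue $\lambda$ or $0$. If $Y$ is a sequence of fair bits, \eqref{E:alpha} gives
\[
p_*(X,Y)=\frac{|\lambda|}{1+|\lambda|}.
\]

A single short closed path can also determine the answer. Take
\[
P=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},\qquad
Q=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix}.
\]
Both matrices have eigenvalues $1$ and $-1/2$. The first term of \eqref{E:alpha} is at least $3/4$. In the second term, $n=1$ gives $1/2$. Every $n\ge2$ gives more, since $w_n(P)\le2^{-n/2}$ and $w_n(Q)\ge\frac13(3/4)^n$. Hence $p_*(X,Y)=1/2$.

For an example in which only (C) fails, let $X$ be a pair of independent symmetric two-state chains with eigenvalue $-1/2$, and let $Y$ be simple random walk on a triangle. The spectra are $\{1,-\frac12,-\frac12,\frac14\}$ and $\{1,-\frac12,-\frac12\}$, so (J) holds. There is nevertheless no code, because $X$ can stay in place and $Y$ cannot.

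\subsection{Nilpotent chains}

Let $X$ have a single state. Condition (J) then says that $1$ is the only nonzero eigenvalue of $Q$, so that $Y$ is a nilpotent chain as in \cite{AKM}. Condition (C) follows because $\operatorname{tr}Q^n=1$. Both $\beta_Q(q)^{1/q}$ and $w_n(Q)^{1/n}$ are at least $w_1(Q)$, and so
\[
p_*(X,Y)=1-\max_yQ(y,y).
\]
Thus, among i.i.d.\ sequences of which a finite nilpotent chain is a window function, the supremum of the mass of an atom is the largest holding probability of the chain.

\section{Conclusion}

For irreducible aperiodic chains with finitely many states, the existence of a finite-window code with noise is decided by the nonzero Jordan blocks and the lengths of closed paths. The least density of noise is decided by the R\'enyi entropy rates and the weights of closed paths. For reversible chains, the covariance spectrum outside $\{0,\ldots,k\}$ is a complete invariant of mutual simulation.

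Several questions are left open. We have not determined when the infimum in Theorem~\ref{T:density} is attained; at density zero this is the problem of deterministic block codes between Markov measures. Our nonblank symbols take a continuum of values, so the argument says nothing about finite noise alphabets or about the least Shannon entropy of the noise. Finally, the proofs use finite state spaces and aperiodicity. It would be interesting to know the corresponding criteria for continuous-state sources such as the Gaussian autoregressive chain.

\begin{thebibliography}{99}

\bibitem{AGK} J.~Aaronson, D.~Gilat, and M.~Keane, \textit{On the structure of 1-dependent Markov chains}, J. Theoret. Probab. \textbf{5} (1992), 545--561.

\bibitem{Alh} A.~Alhakim, \textit{Block-hierarchical covariance decompositions for finite-block additive functionals}, arXiv:2607.25949, 2026.

\bibitem{AKM} A.~Alhakim, J.~Kawczak, and S.~Molchanov, \textit{On the class of nilpotent Markov chains, I: the spectrum of covariance operator}, Markov Process. Related Fields \textbf{10} (2004), 629--652.

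\bibitem{And} J.~Anderson, \textit{Commutators of compact operators}, J. Reine Angew. Math. \textbf{291} (1977), 128--132.

\bibitem{Boy} M.~Boyle, \textit{Lower entropy factors of sofic systems}, Ergodic Theory Dynam. Systems \textbf{3} (1983), 541--557.

\bibitem{BKR} M.~Boyle, K.~H. Kim, and F.~W. Roush, \textit{Path methods for strong shift equivalence of positive matrices}, Acta Appl. Math. \textbf{126} (2013), 65--115.

\bibitem{BT} M.~Boyle and S.~Tuncel, \textit{Infinite-to-one codes and Markov measures}, Trans. Amer. Math. Soc. \textbf{285} (1984), 657--684.

\bibitem{BGM} R.~M. Burton, M.~Goulet, and R.~Meester, \textit{On 1-dependent processes and $k$-block factors}, Ann. Probab. \textbf{21} (1993), 2157--2168.

\bibitem{CV} R.~Cole and U.~Vishkin, \textit{Deterministic coin tossing with applications to optimal parallel list ranking}, Inform. and Control \textbf{70} (1986), 32--53.

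\bibitem{FW} N.~J. Fine and H.~S. Wilf, \textit{Uniqueness theorems for periodic functions}, Proc. Amer. Math. Soc. \textbf{16} (1965), 109--114.

\bibitem{HL} A.~E. Holroyd and T.~M. Liggett, \textit{Finitely dependent coloring}, Forum Math. Pi \textbf{4} (2016), e9; arXiv:1403.2448.

\bibitem{KS} M.~Keane and M.~Smorodinsky, \textit{Finitary isomorphisms of irreducible Markov shifts}, Israel J. Math. \textbf{34} (1979), 281--286.

\bibitem{Kit} B.~Kitchens, \textit{An invariant for continuous factors of Markov shifts}, Proc. Amer. Math. Soc. \textbf{83} (1981), 825--828.

\bibitem{Kri} W.~Krieger, \textit{On the subsystems of topological Markov chains}, Ergodic Theory Dynam. Systems \textbf{2} (1982), 195--202.

\bibitem{LM} D.~Lind and B.~Marcus, \textit{An Introduction to Symbolic Dynamics and Coding}, Cambridge University Press, Cambridge, 1995.

\bibitem{Mic} L.~Miclo, \textit{On the Markovian similarity}, S\'eminaire de Probabilit\'es XLIX, Lecture Notes in Math. 2215, Springer, 2018, 375--403.

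\bibitem{She} J.~B. Shearer, \textit{On a problem of Spencer}, Combinatorica \textbf{5} (1985), 241--245.

\bibitem{Tun} S.~Tuncel, \textit{Conditional pressure and coding}, Israel J. Math. \textbf{39} (1981), 101--112.

\bibitem{YT} L.~Yu and V.~Y.~F. Tan, \textit{Simulation of random variables under R\'enyi divergence measures of all orders}, IEEE Trans. Inform. Theory \textbf{65} (2019), 3349--3383.

\end{thebibliography}
\end{document}
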